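# Local relabeling and the reproducibility limit of communities in sparse benchmarks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detectability limit of a benchmark refers to the partition used to generate it, but the communities actually present in a realization might be different ones. We study the planted $l$-partition model and its regular version, at fixed degree and fixed $l$, and allow as ground truth any rule that selects a community without using the names of the nodes. We prove that, once an arbitrarily small fixed fraction of the edges is hidden, all that can be predicted about such a community is a local relabeling of the native partition. It follows that some ground truth can be found from the remaining edges, beyond what the shapes of bounded neighborhoods reveal, if and only if the native partition can be detected from them. This is also exactly when some name-blind algorithm gives reproducible output in the same sense. Both equivalences also hold for polynomial-time algorithms. Beyond the limit, every name-blind Lipschitz quality function, modularity included, has an exponentially long list of nearly optimal partitions that are pairwise almost uncorrelated once neighborhood shapes are accounted for.

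---

Community detection algorithms are commonly tested on the benchmark of Girvan and Newman [1], a planted $l$-partition model [2]. Each of $N$ nodes has a *native* label $\sigma_u\in\{1,\dots,l\}$, and $V_a$ denotes the group with label $a$. The labels are either independent and uniform, or uniform among assignments with groups of equal size. Given the average degree $k>0$ and the mixing parameter $\mu\in(0,1)$, set

$$w_{aa}=l(1-\mu),\qquad w_{ab}=\frac{l\mu}{l-1}\quad(a\ne b).$$

In the *independent-edge version*, the network $G$ contains each edge $uv$ independently with probability $kw_{\sigma_u\sigma_v}/N$. In the *regular version*, the groups have equal size and each node has $k\ge3$ stubs. The stubs are paired uniformly at random, subject to having exactly $M_{ab}$ edges between $V_a$ and $V_b$, where $(1+\delta_{ab})M_{ab}=kw_{ab}N/l^2+o(N)$. Loops and multiple edges are kept. Throughout, $l$, $k$ and $\mu$ are fixed and $N\to\infty$.

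The preference for internal edges vanishes at $\mu_c^{ER}=(l-1)/l$. Decelle *et al.* [3] predicted that efficient detection stops earlier, at

$$\hat\mu_c=\mu_c^{ER}\left(1-\frac1{\sqrt k}\right). \tag{1}$$

With independent labels and edges, the native partition is detectable in polynomial time for $\mu<\hat\mu_c$ [4]. It is undetectable for $\hat\mu_c\le\mu\le\mu_c^{ER}$ when $l=2$ [5], when $l=3,4$ and $k$ is large [6], and, according to a recent preprint, when $l=3$ at every degree [7]. For many groups, exponential-time methods go beyond Eq. (1) [8].

All these results take the native partition as the truth. Floretta, Liechti, Flammini and De Los Rios [9] questioned that choice. Fluctuations leave some nodes better attached to a foreign group, and they observed numerically that good algorithms follow a *relabeled* partition more closely than the native one. They suggested that beyond the threshold the real communities have ceased to resemble the native ones, and that this is why unrelated algorithms stop at similar points.

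Two questions arise. Must every reasonable notion of real community be a relabeling of the native partition? Could a better ground truth remain detectable after the native one is lost? It is known that inside the undetectable phase the independent-edge benchmark is contiguous to an Erdős–Rényi graph [10]. This does not settle the matter, because Erdős–Rényi graphs have partitions of high modularity [11], and some rule might single out one of them robustly. Robustness to small perturbations was proposed as the test of real structure by Karrer, Levina and Newman [12], and has recently been studied numerically near the threshold [13]. We answer both questions under a test of this kind.

A *ground truth* is a possibly randomized rule that assigns to $(G,\sigma)$ a set of nodes $A$. We only require it to be *anonymous*: renaming the nodes of the input renames the output, in distribution. A rule that returns a partition gives a set by taking the community of a uniformly random node. Examples are the native partition, the relabeled partition of [9] with random update order and tie-breaking, and a uniformly chosen maximizer of modularity. Any algorithm becomes anonymous if the nodes are first shuffled. Without anonymity, the first $N/2$ nodes would form a perfectly robust community.

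The *thinned network* $G_\varepsilon$ is obtained by deleting each edge independently with probability $\varepsilon\in(0,1)$. Thinnings, rules and algorithms always use independent randomness.

We identify sets with their indicator vectors, and write $\langle x,y\rangle=N^{-1}\sum_ux_uy_u$, with norm $\|\cdot\|$. The *$R$-ball* of $u$ is the rooted graph formed by the nodes within distance $R$ of $u$ in $G$ and the edges having an endpoint at distance less than $R$. We use two orthogonal projections:

- $\Pi_R$ averages a vector over the nodes whose $R$-balls are isomorphic.
- $\Pi_R^\sigma$ averages it over the nodes whose $R$-balls are isomorphic with their native labels.

A *local relabeling* of radius $R$ is a set whose membership is read from a table indexed by labeled $R$-balls. The table may depend on the realization, but a bounded number of its entries covers all but an arbitrarily small fraction of the nodes.

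**Theorem 1.** *In either version there is a constant $C=C(k,l)$, nondecreasing in $k$, with the following property. Let $\varepsilon,\eta\in(0,1)$ and $R\ge C\varepsilon^{-1}\log(2/\eta)$. There is $c>0$ such that, for all large $N$, every anonymous ground truth $A$ and every $y\in[-1,1]^N$ computed from $(G_\varepsilon,\sigma)$ satisfy*

$$\mathbb P\big(|\langle A-\Pi_R^\sigma A,\,y\rangle|>\eta\big)\le e^{-cN}. \tag{2}$$

The rule defining $A$ can be arbitrarily global and expensive. The predictor $y$ may know the rule, every native label and almost every edge. It still learns nothing about $A$ beyond its local averages.

**Corollary 1.** *In the setting of Theorem 1, let $A^{\rm rel}$ be the local relabeling $\{u:(\Pi_R^\sigma A)_u>1/2\}$. For every set $B$ computed from $(G_\varepsilon,\sigma)$, with probability at least $1-e^{-cN}$,*

$$|A\triangle A^{\rm rel}|\le|A\triangle B|+\eta N .$$

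This answers the first question. If thinning changes the output of an anonymous method on at most $\delta N$ nodes, then that output is within $(\delta+\eta)N$ nodes of a local relabeling. The table need not be the majority rule used in [9].

Optimal inference is no exception. Let $X_{uv}=\mathbb P(\sigma_u=\sigma_v\mid G)$. Let $X^{R}_{uv}$ be the average of $X_{u'v'}$ over the nodes $u'$ and $v'$ having the same labeled $R$-balls as $u$ and $v$, respectively.

**Corollary 2.** *In the independent-edge version, for all $l$, $\mu$ and $0<k_1<k_2$, as $R\to\infty$,*

$$\limsup_{N\to\infty}\int_{k_1}^{k_2}\mathbb E\Big[\frac1{N^2}\sum_{u,v}(X_{uv}-X^R_{uv})^2\Big]\,dk=O\Big(\frac{\log R}{R}\Big).$$

Explicit local descriptions of optimal inference are known for two groups, and for more groups at sufficiently strong signal [14]. Corollary 2 averages over the degree and does not identify the table, but it covers every $l$ and every signal strength.

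For the second question we must discount one trivial kind of structure. With independent edges, the set of nodes of high degree is easy to find at any $\mu$. We therefore measure correlation among nodes whose balls have the same shape, by

$$\operatorname{cov}_R(A,B)=\langle A-\Pi_RA,\,B\rangle .$$

This form is symmetric, and $\operatorname{cov}_0$ is the ordinary covariance. We say that $A$ and $B$ *agree* if

$$\limsup_{R\to\infty}\,\limsup_{N\to\infty}\,\mathbb E|\operatorname{cov}_R(A,B)|>0 .$$

In the regular version nothing is discounted: all but $o(N)$ balls have the same shape, so $\operatorname{cov}_R=\operatorname{cov}_0+o(1)$ in probability, uniformly over pairs of sets. The native partition is *detectable* from a graph if some algorithm, given only that graph, returns a set $B$ with $\limsup_N\mathbb E\max_a|\operatorname{cov}_0(V_a,B)|>0$.

**Theorem 2.** *In either version, and for every $\varepsilon\in(0,1)$, the following are equivalent.*

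*(a) The native partition is detectable from $G_\varepsilon$.*

*(b) Some anonymous ground truth agrees with the output of some algorithm given only $G_\varepsilon$.*

*(c) Some anonymous algorithm, run on two independent thinnings of $G$ with parameter $\varepsilon$, returns two sets that agree.*

*They remain equivalent if all algorithms must run in randomized polynomial time, the ground truth in (b) being unrestricted.*

Statement (c) mentions no ground truth, so the detectability limit can be defined by reproducibility alone. In the regular version, the rewiring of [12] is a randomized function of $G_\varepsilon$. Hence, when (a) fails, it asymptotically removes all correlation between the communities that an anonymous method returns before and after the perturbation.

With independent edges, $G_\varepsilon$ is the benchmark with the same $\mu$ and with degree $(1-\varepsilon)k$. Detectability is therefore monotone in $k$. Let $k_*(l,\mu)$ be the infimum of the degrees at which the native partition is detectable from $G$. Theorem 2 and [4–6] immediately give the following.

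**Corollary 3.** *In the independent-edge version, (b) and (c) hold for some $\varepsilon>0$ if and only if $k>k_*(l,\mu)$. Suppose also that the labels are independent, that $\mu\le\mu_c^{ER}$, and that either $l=2$, or $l\in\{3,4\}$ and $k$ is large. Then this condition is $\mu<\hat\mu_c$.*

If, as conjectured in [3], polynomial-time detection is impossible for $\hat\mu_c<\mu\le\mu_c^{ER}$, then in this model Eq. (1) is the limit of efficient reproducible clustering for every $l$.

The exponential bound in Eq. (2) also constrains optimization landscapes. A *quality function* $Q(G,\mathcal A)$ scores the partitions $\mathcal A$ in a fixed family, both the family and $Q$ being invariant under renaming. Call $Q$ *$L$-Lipschitz* if deleting a fraction $x\le1/2$ of the edges changes every score by at most $Lx$, with $L$ independent of $N$. Modularity is the probability that a random edge is internal, minus the probability that two independent random edge ends share a community. It is therefore $3$-Lipschitz.

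**Theorem 3.** *In either version, suppose that the native partition is not detectable from $G$, and let $Q$ be an $L$-Lipschitz quality function. For all $\alpha,\eta\in(0,1)$ there are $R$ and $c>0$ such that, with probability tending to one, there is a list of at least $e^{cN}$ partitions $\mathcal A_i$ with*

$$Q(G,\mathcal A_i)\ge\max_{\mathcal A}Q(G,\mathcal A)-\alpha$$

*and $|\operatorname{cov}_R(A,B)|\le\eta$ whenever $A\in\mathcal A_i$, $B\in\mathcal A_{i'}$ and $i\ne i'$.*

A partition can repeat in this list only if its communities are already close to functions of the ball shapes. For instance, take the regular version and partitions into $q\ge2$ equal parts. For small $\eta$ the listed partitions are then distinct, and their pairwise mutual information is as small as desired. This is a rigorous form of the degeneracy of modularity described in [15], and it shows that no other Lipschitz quality function can remove it.

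The proofs are in the Supplementary Information (SI). For Theorem 1, we redraw a fraction $\varepsilon$ of the edges repeatedly, until the surviving edges form small components. An anonymous rule cannot distinguish isomorphic components, and a spectral inequality carries this conclusion back to a single redraw.

Passing from strong to weak noise in this way, and deducing many near-optima from chaos, are ideas from Chatterjee's work on spin glasses [16]; see also [17], and [18] for exponentially many near-optima in mean-field models. Chaos has been proved for sparse spin glasses using the sign symmetry of their couplings [19], whereas we use the permutation symmetry within the native groups. Related principles are that noise-stable functions are close to low-degree polynomials [20], and that symmetric low-degree estimators reduce to trees [21]. For Theorem 2, we probe the label of a node by grafting a tree onto it and watching how the algorithm responds. This is an algorithmic use of the cavity method [22].

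Our results concern fixed degree and a fixed number of groups, and we have not treated growing degrees or heavy-tailed benchmarks. Within this setting they support the view of [9] that robust communities are relabelings of the native partition. They also show that abandoning the native partition cannot enlarge the detectable region. When it is lost, nothing reproducible takes its place, apart from the shapes of the neighborhoods.

---

# Supplementary Information

## S1. Standard facts

In the regular version we regard $G$ as a pairing of numbered stubs, and $G_\varepsilon$ as a partial pairing. Ground truths ignore the numbering. An algorithm can generate it by numbering the stubs of each node at random.

We use two concentration inequalities [23]. The first is Azuma's: a martingale with $n$ increments, each bounded by $b$, deviates by $x$ with probability at most $2\exp(-x^2/2nb^2)$. The second applies to a function $Y$ of independent indicators with means $p_e$. If changing one indicator changes $Y$ by at most $b$, then

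$$\mathbb P(|Y-\mathbb EY|\ge x)\le2\exp\Big(-\frac{x^2}{2b^2\sum_ep_e+2bx/3}\Big). \tag{S1}$$

We also use the local law of large numbers. For a finite forest $F$, define a probability distribution on its labelings $\omega$ by

$$\beta_F(\omega)=l^{-|V(F)|}\prod_{xx'\in E(F)}w_{\omega_x\omega_{x'}} .$$

For fixed $R$, the empirical distribution of labeled $R$-balls converges in probability. In the limit, the shape $\tau$ is the first $R$ generations of a Poisson($k$) branching process, or of the $k$-regular tree, and the labels have law $\beta_\tau$. This follows from the usual exploration of the balls of two random nodes. The root label is uniform given the shape, so

$$\mathbb E\|\Pi_RV_a-1/l\|\to0 . \tag{S2}$$

## S2. From weak noise to strong noise

In Sections S2 and S3 we condition on $\sigma$. All bounds are uniform in $\sigma$.

**Lemma 1.** *Let $m\ge1$ and let $N$ be large. There is a random marked subgraph $S$ of $G$ with the following properties.*

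*(i) It is obtained by independent random choices, one per edge, whose laws depend only on the labels of the endpoints. Each edge is retained with probability at most $2(1-\varepsilon)^m$. In the regular version a removed edge leaves one of $ml$ possible marks on each of its stubs. In the other version there are no marks.*

*(ii) Every function $f$ of $G$ with values in the unit ball of a Euclidean space satisfies*

$$\mathbb E\big|\mathbb E[f\mid G_\varepsilon]\big|^2\le\Big(\mathbb E\big|\mathbb E[f\mid S]\big|^2\Big)^{1/(2m)} .$$

*Proof.* Define $Tf=\mathbb E[\,\mathbb E[f\mid G_\varepsilon]\mid G]$. This operator is self-adjoint on $L^2$, with spectrum in $[0,1]$. It is the transition operator of a stationary reversible chain $G=G^0,G^1,\dots$. One round thins the current graph and then completes it according to the conditional law of $G$ given $G_\varepsilon$.

The spectral measure $\nu$ of $f$ has mass at most one. By Hölder's inequality,

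$$\mathbb E\big|\mathbb E[f\mid G_\varepsilon]\big|^2=\int x\,d\nu\le\Big(\int x^{2m}d\nu\Big)^{1/(2m)}=\big(\mathbb E|T^mf|^2\big)^{1/(2m)} .$$

It remains to construct $S$ satisfying (i) and

$$\mathbb E|T^mf|^2\le\mathbb E\big|\mathbb E[f\mid S]\big|^2 . \tag{S3}$$

*Independent edges.* The pairs of nodes evolve independently. Take a pair with edge probability $p\le1/2$. Retaining its edge with probability $t$, and then completing, is a two-state chain with stationary mean $p$ and second eigenvalue

$$\theta(t)=\frac{t(1-p)}{1-tp}\in[t/2,\,t].$$

These two numbers determine the chain. Since $\theta$ increases continuously from $0$ to $1$, we can choose $t$ with $\theta(t)=\theta(1-\varepsilon)^m$, and then $t\le2(1-\varepsilon)^m$. Let $S$ retain each edge with its corresponding probability $t$. Then $T^mf=\mathbb E[\,\mathbb E[f\mid S]\mid G]$, and Jensen's inequality gives (S3).

*Regular version.* A completion is a uniform pairing of the free stubs that restores the counts $M_{ab}$. Call every edge created by a completion *new*, even if it repeats an earlier edge. Let $S$ consist of the original edges that survive all $m$ rounds. Mark each other stub with the round in which its original edge was deleted and with the label of its original partner. The deletion times are independent, so (i) holds.

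In each round, the set of free stubs and the counts to be restored are determined by these marks and by the new edges deleted in that round. The whole history of new edges can therefore be generated from $S$ and fresh randomness. Thus $G^m$ is conditionally independent of $G^0$ given $S$. By reversibility,

$$(T^mf)(G^m)=\mathbb E[f(G^0)\mid G^m]=\mathbb E\big[\mathbb E[f(G^0)\mid S]\bigm|G^m\big],$$

and Jensen's inequality again gives (S3). ∎

## S3. Proof of Theorem 1

Let $m$ be the least positive integer with $2(1-\varepsilon)^m\le(e^2kl)^{-1}$. Set

$$\delta=\tfrac14(\eta/2)^{4m},\qquad s=\lceil\log(1/\delta)\rceil .$$

Then $s\le C\varepsilon^{-1}\log(2/\eta)$ for a constant $C(k,l)$ that is nondecreasing in $k$. Take $R\ge s$ and put

$$h=A-\Pi_R^\sigma A\in[-1,1]^N .$$

The vector $h$ is orthogonal to every vector whose entry at $u$ is a function of the labeled $s$-ball of $u$.

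Generate $S$ as in Lemma 1, independently of $A$ given $G$. By anonymity, the law of $(G,h,S)$ is invariant under label-preserving permutations of the nodes, together with renumberings of their stubs. Hence the conditional law of $h$ given $S$ is invariant under the automorphisms of $S$ that preserve labels and marks.

Call an event *overwhelming* if it fails with probability at most $e^{-c'N}$ for large $N$, where $c'>0$ does not depend on the rule, on $R$ or on $\sigma$.

**Lemma 2.** *Let $h'$ be a conditionally independent copy of $h$ given $S$. The event $|\langle h,h'\rangle|\le4\delta$ is overwhelming.*

*Proof.* Call a component of $S$ *small* if it has at most $s$ nodes, and *large* otherwise.

*Step 1: few nodes lie in large components.* Such a node belongs to a subtree of $S$ with $s$ edges.

With independent edges, a given node lies in $\binom{N-1}{s}(s+1)^{s-1}\le(eN)^s$ possible trees. Each is present with probability at most $(e^2N)^{-s}$, because $w_{ab}\le l$. In the regular version, given $G$, a node lies in at most $(ek)^s$ subtrees with $s$ edges, each retained with probability at most $(e^2k)^{-s}$. In both cases the expected number of nodes in large components is at most $e^{-s}N\le\delta N$.

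Changing one edge changes this number by at most $2s$. Apply (S1), conditionally on $G$ in the regular version. It is overwhelming that at most $2\delta N$ nodes lie in large components.

*Step 2: $h$ nearly sums to zero on each class of equivalent nodes.* Two nodes of small components have the same *kind* if an isomorphism of their components, preserving labels and marks, takes one to the other. The number of kinds is bounded independently of $N$. For a kind $\kappa$, let

$$Z_\kappa=\frac1N\sum_{u\text{ of kind }\kappa}h_u .$$

Condition on $(G,h)$. A small component containing $u$ lies within distance $s-1$ of $u$. The probability that $u$ has kind $\kappa$ is therefore a function of its labeled $s$-ball. By orthogonality, $\mathbb E[Z_\kappa\mid G,h]=0$.

Changing the random choice at one edge affects only the components of its endpoints, so it changes $Z_\kappa$ by at most $4s/N$. It is overwhelming that $G$ has at most $klN$ edges. By Azuma's inequality and a union bound over kinds, the event $\sum_\kappa|Z_\kappa|\le\delta$ is overwhelming.

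*Step 3: shuffle the small components.* Given $S$, let $g$ be an independent uniform automorphism of $S$ that preserves labels and marks and fixes the large components pointwise. Then $(S,h,gh')$ has the same law as $(S,h,h')$.

Condition on $(S,h,h')$, and assume the events of Steps 1 and 2. On the small components, the orbits of this group of automorphisms are the kinds. Writing $\bar h'_\kappa$ for the mean of $h'$ on kind $\kappa$, we get

$$\big|\mathbb E_g\langle h,gh'\rangle\big|\le\sum_\kappa|Z_\kappa|\,|\bar h'_\kappa|+2\delta\le3\delta .$$

Reveal the restriction of $g$ to one small component at a time. The continuations of two different choices at one step can be coupled, by a swap, so that the resulting maps differ on at most two components. The martingale thus has at most $N$ increments, each bounded by $4s/N$. Azuma's inequality makes a deviation larger than $\delta$ exponentially unlikely. ∎

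Let $e^{-c_1N}$ bound the failure probability in Lemma 2. Let $r$ be the largest even integer with $(4\delta)^r\ge e^{-c_1N}$, so that $r$ grows linearly in $N$. Give tensors the inner product for which $\langle x^{\otimes r},y^{\otimes r}\rangle=\langle x,y\rangle^r$, and put $f=\mathbb E[h^{\otimes r}\mid G]$. Then $|f|\le1$ and

$$\mathbb E\big|\mathbb E[f\mid S]\big|^2=\mathbb E\langle h,h'\rangle^r\le(4\delta)^r+e^{-c_1N}\le2(4\delta)^r .$$

The vector $y$ depends only on $G_\varepsilon$ and independent randomness, and $|y^{\otimes r}|\le1$. The Cauchy–Schwarz inequality and Lemma 1 give

$$\mathbb E\langle h,y\rangle^r=\mathbb E\big\langle\mathbb E[f\mid G_\varepsilon],\,y^{\otimes r}\big\rangle\le\big(2(4\delta)^r\big)^{1/(4m)}\le2(\eta/2)^r .$$

By Markov's inequality, $\mathbb P(|\langle h,y\rangle|>\eta)\le2^{1-r}$. This proves Theorem 1. ∎

## S4. Proofs of Corollaries 1 and 2

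*Corollary 1.* Put $\phi=\Pi_R^\sigma A$ and apply Theorem 1 with $y=1-2B$. Outside the exceptional event,

$$\frac{|A\triangle B|}N=\langle A,1-2B\rangle+\frac{|B|}N\ge\langle\phi,1-2B\rangle+\frac{|B|}N-\eta\ge\frac1N\sum_u\min(\phi_u,1-\phi_u)-\eta .$$

The last sum equals $|A\triangle A^{\rm rel}|$, as one sees by summing over each class of labeled balls. ∎

*Corollary 2.* Regard matrices as tensors of order two. Then $X^R=(\Pi_R^\sigma\otimes\Pi_R^\sigma)X$ is an orthogonal projection of $X$. Let $X^\varepsilon_{uv}=\mathbb P(\sigma_u=\sigma_v\mid G_\varepsilon)$, and let $\varphi(k)=\mathbb E|X|^2\in[0,1]$ at degree $k$. Since $X^\varepsilon=\mathbb E[X\mid G_\varepsilon]$,

$$\Delta(k):=\mathbb E|X-X^\varepsilon|^2=\varphi(k)-\varphi((1-\varepsilon)k),\qquad\int_{k_1}^{k_2}\Delta(k)\frac{dk}k\le-\log(1-\varepsilon).$$

Let $A$ be the first group of a sample from the posterior given $G$, and let $B$ be the first group of a sample from the posterior given $G_\varepsilon$. The rule $A$ is anonymous. Symmetry among the labels gives $X=l\,\mathbb E[A\otimes A\mid G]$ and $X^\varepsilon=l\,\mathbb E[B\otimes B\mid G_\varepsilon]$.

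For large $R$, choose $\eta=1/R$ and $\varepsilon=C(k_2,l)\log(2R)/R$. For each $k\le k_2$, Theorem 1 gives

$$\mathbb E\langle X-X^R,X^\varepsilon\rangle=l^2\,\mathbb E\big[\langle A,B\rangle^2-\langle\Pi_R^\sigma A,B\rangle^2\big]\le2l^2\eta+o(1).$$

By orthogonality,

$$|X-X^R|^2=\langle X-X^R,X-X^\varepsilon\rangle+\langle X-X^R,X^\varepsilon\rangle .$$

The first term on the right is at most $\frac12|X-X^R|^2+\frac12|X-X^\varepsilon|^2$. Hence

$$\mathbb E|X-X^R|^2\le\Delta(k)+4l^2\eta+o(1).$$

The error term is bounded and tends to zero for each $k$. Integrating over $[k_1,k_2]$ and using dominated convergence proves the claim. ∎

## S5. Grafting

We now show that an algorithm whose output is sensitive to the native labels anywhere in a ball can be turned into a detector.

**Lemma 3.** *Suppose that the native partition is not detectable from $G_\varepsilon$. Then for every algorithm $B=\mathcal B(G_\varepsilon)$ and every fixed $R\ge1$,*

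$$\mathbb E\|\Pi_R^\sigma B-\Pi_RB\|\to0 .$$

*The same holds if both the hypothesis and the conclusion are restricted to randomized polynomial-time algorithms.*

*Proof.* Fix a tree shape $\tau$ of positive limiting frequency and a labeled isomorphism type $t$ of that shape. Let $\pi>0$ be the probability of $t$ under $\beta_\tau$. Define

$$\xi_u=\mathbf 1\{u\text{ has shape }\tau\}\big(\mathbf 1\{u\text{ has type }t\}-\pi\big),\qquad W=\langle B,\xi\rangle .$$

It suffices to prove that $\mathbb EW^2\to0$. Indeed, the local law of large numbers then shows that the density of $B$ among nodes of type $t$ differs by $o(1)$, in probability, from its density among nodes of shape $\tau$. Finitely many types cover all but an arbitrarily small fraction of the nodes, so the lemma follows.

*Step 1: expand over placements.* Let $F$ consist of two disjoint copies of $\tau$, with roots $o,o'$. It has $j$ vertices and $j-2$ edges. Call a vertex *inner* if its depth is less than $R$.

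A *placement* $\iota$ maps the vertices of $F$ injectively to nodes. In the regular version it also assigns distinct stubs to the edges at each vertex. Let $\mathcal E_\iota$ be the event that $G$ contains $\iota F$ and has no other edge at the images of the inner vertices.

The expected number of pairs $u,v$ with intersecting $R$-balls is $O(N)$. Every other pair with both balls of shape $\tau$ corresponds to exactly $|\mathrm{Aut}\,\tau|^2$ placements for which $\mathcal E_\iota$ holds, where automorphisms fix the root. On $\mathcal E_\iota$ we have $\xi_{\iota o}\xi_{\iota o'}=\zeta(\sigma\circ\iota)$ for a fixed bounded function $\zeta$. By the definition of $\pi$,

$$\sum_\omega\beta_F(\omega)\zeta(\omega)=0 . \tag{S4}$$

Therefore

$$\mathbb EW^2=\frac1{N^2|\mathrm{Aut}\,\tau|^2}\sum_\iota\mathbb E\big[\mathbf 1_{\mathcal E_\iota}\,\zeta(\sigma\circ\iota)\,B_{\iota o}B_{\iota o'}\big]+o(1). \tag{S5}$$

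*Step 2: remove the two trees.* With independent edges, call $\iota$ *admissible* for a graph $H$ if the images of the inner vertices are isolated in $H$. In the regular version, call it admissible if all the stubs it uses are free in $H$. On $\mathcal E_\iota$ we can write uniquely $G_\varepsilon=H\cup\iota K$, where $K\subseteq E(F)$ and $\iota$ is admissible for $H$.

Call $(H,\sigma)$ *typical* if each group has size within $N^{2/3}$ of $N/l$. In the regular version, require also that each number $d_{ab}$ of edges missing between $V_a$ and $V_b$ be within $N^{2/3}$ of $\varepsilon M_{ab}$. We claim that, uniformly over typical $(H,\sigma)$ and admissible $\iota$,

$$\mathbb P(\mathcal E_\iota,\ G_\varepsilon=H\cup\iota K\mid\sigma)=(\gamma_K+o(1))\,N^{2-j}\beta_F(\sigma\circ\iota)\,\mathbb P(G_\varepsilon=H\mid\sigma), \tag{S6}$$

where the constant $\gamma_K$ does not depend on the labels.

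With independent edges, the ratio of the two probabilities is a product over the pairs that meet the image of an inner vertex. A pair with edge probability $p$ contributes

$$\frac{(1-\varepsilon)p}{1-(1-\varepsilon)p},\qquad\frac{\varepsilon p}{1-(1-\varepsilon)p},\qquad\text{or}\qquad\frac{1-p}{1-(1-\varepsilon)p},$$

according as it lies in $\iota K$, in $\iota F\setminus\iota K$, or outside $\iota F$. Since $\sum_bw_{ab}=l$, the factors of the third kind give $e^{-\varepsilon k}+o(1)$ per inner vertex, whatever its label. This proves (S6) in this version.

In the regular version, inner vertices use all their stubs, and the ratio is

$$\Big(\frac{1-\varepsilon}\varepsilon\Big)^{|K|}\,\mathbb P(G\supseteq\iota F\mid G\supseteq H,\sigma).$$

Let $n_a=(1+o(1))\varepsilon kN/l$ be the number of free stubs in $V_a$. By symmetry, two given free stubs in $V_a$ and $V_b$ are paired with probability

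$$\frac{(1+\delta_{ab})\,d_{ab}}{n_a(n_b-\delta_{ab})}=(1+o(1))\frac{w_{ab}}{\varepsilon kN}.$$

Applying this successively to the $j-2$ edges of $F$ proves (S6).

*Step 3: graft the trees back at random.* From now on, choose the images under $\iota$ independently and uniformly, with independent uniform stub choices. A noninjective outcome counts as inadmissible. Let $\Theta_K(\iota)$ be the indicator that $\iota$ is admissible for $G_\varepsilon$ and that a run of $\mathcal B$ on $G_\varepsilon\cup\iota K$ returns a set containing both $\iota o$ and $\iota o'$. Put

$$\vartheta_K(\omega)=\mathbb P\big(\Theta_K(\iota)=1,\ \sigma\circ\iota=\omega\big).$$

In (S5), sum over $K$ and $H$ and substitute (S6). The number of placements is asymptotic to a constant times $N^j$, so for some constants $\gamma'_K$,

$$\mathbb EW^2=\sum_K\gamma'_K\sum_\omega\beta_F(\omega)\,\zeta(\omega)\,\vartheta_K(\omega)+o(1). \tag{S7}$$

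Atypical pairs $(H,\sigma)$ contribute $o(1)$ to each side. This is because $\sum_\iota\mathbf 1_{\mathcal E_\iota}\le N^2|\mathrm{Aut}\,\tau|^2$, and because with probability tending to one $(G_\varepsilon,\sigma)$ is typical and remains so after the removal of any $j$ or fewer edges.

*Step 4: construct a detector.* Fix $K$ and a vertex $x$ of $F$. Consider the following algorithm on $G_\varepsilon$. Draw all of $\iota$ except the image of $x$. For each node $z$, evaluate $\Theta_K$ with $x$ placed at $z$. Return the set $D$ of nodes for which the value is one. This algorithm uses no native labels and makes at most $N$ calls to $\mathcal B$, so it runs in polynomial time if $\mathcal B$ does.

Let $\omega$ and $\omega'$ differ only at $x$, where they equal $a$ and $b$. Let $\mathcal F$ be the event that $\sigma\circ\iota$ equals $\omega$ away from $x$. Averaging over the image of $x$ gives

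$$\vartheta_K(\omega)-\vartheta_K(\omega')=\mathbb E\big[\mathbf 1_{\mathcal F}\,\langle V_a-V_b,D\rangle\big].$$

The absolute value is at most $2\,\mathbb E\max_{a'}|\operatorname{cov}_0(V_{a'},D)|+o(1)$, which tends to zero by hypothesis. Changing one coordinate at a time shows that $\vartheta_K(\omega)$ is independent of $\omega$ up to $o(1)$. Equations (S4) and (S7) now give $\mathbb EW^2\to0$. ∎

## S6. Proof of Theorem 2

Each implication below also holds within polynomial time.

*(c) implies (b).* The output of an anonymous algorithm on the first thinning is an anonymous ground truth. It agrees with the output on the second.

*(b) implies (a).* For all sets $A$ and $B$,

$$\operatorname{cov}_R(A,B)=\langle A-\Pi_R^\sigma A,\,B\rangle+\langle A,\,\Pi_R^\sigma B-\Pi_RB\rangle . \tag{S8}$$

Suppose that (a) fails. Let $A$ be anonymous and let $B$ be computed from $G_\varepsilon$. Theorem 1 controls the first term and Lemma 3 the second. Thus $\limsup_N\mathbb E|\operatorname{cov}_R(A,B)|\le\eta$ for every $R\ge C\varepsilon^{-1}\log(2/\eta)$. Since $\eta$ is arbitrary, (b) fails.

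*(a) implies (c).* Make the detector anonymous by shuffling the nodes before running it. Its performance is unchanged, because the law of $(G_\varepsilon,\sigma)$ is invariant under renaming. Let $B$ and $B'$ be its outputs on the two thinnings, and choose $a$ with

$$\rho:=\limsup_N\mathbb E\operatorname{cov}_0(V_a,B)^2>0 .$$

Given $(G,\sigma)$, the vectors $x=B-\Pi_RB$ and $x'=B'-\Pi_RB'$ are independent and identically distributed, and $\operatorname{cov}_R(B,B')=\langle x,x'\rangle$. Since $|V_a\otimes V_a|\le1$,

$$\mathbb E\operatorname{cov}_R(B,B')^2=\mathbb E\big|\mathbb E[x\otimes x\mid G,\sigma]\big|^2\ge\big(\mathbb E\langle x,V_a\rangle^2\big)^2 .$$

By (S2), $\langle x,V_a\rangle-\operatorname{cov}_0(V_a,B)\to0$ in probability. As $|\operatorname{cov}_R|\le1$, we obtain $\limsup_N\mathbb E|\operatorname{cov}_R(B,B')|\ge\rho^2$ for every $R$. So $B$ and $B'$ agree. ∎

## S7. Proof of Theorem 3

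We may assume $L\ge1$. Put $\varepsilon=\alpha/(4L)$. The native partition is not detectable from $G_\varepsilon$, since an algorithm given $G$ could thin it. Take $R\ge1$ and the exponent $c_0$ from Theorem 1, with $\eta/2$ in place of $\eta$.

Generate $J=\lceil e^{c_0N/3}\rceil$ independent thinnings of $G$. Let $\mathcal A_i$ be a uniformly chosen maximizer of $Q$ on the $i$th thinning, and let $A_i$ be the community of a uniformly random node in $\mathcal A_i$.

Call a community *large* if it has at least $\eta N$ nodes. Only large communities matter, because $|\operatorname{cov}_R(A,B)|\le\min(|A|,|B|)/N$. Each large community of $\mathcal A_i$ is selected as $A_i$ with probability at least $\eta$.

For $i\ne i'$, the set $A_i$ is an anonymous ground truth and $A_{i'}$ is computed from an independent thinning. By Theorem 1, the probability that some large $A\in\mathcal A_i$ and some large $B\in\mathcal A_{i'}$ violate

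$$|\langle A-\Pi_R^\sigma A,\,B\rangle|\le\eta/2 \tag{S9}$$

is at most $\eta^{-2}e^{-c_0N}$. By a union bound over the fewer than $J^2$ pairs of indices, (S9) holds for all of them with probability tending to one.

Call an index $i$ *good* if both of the following hold:

- Its thinning removed at most a fraction $2\varepsilon$ of the edges.
- Every large $B\in\mathcal A_i$ satisfies $\|\Pi_R^\sigma B-\Pi_RB\|\le\eta/2$.

By the law of large numbers, and by Lemma 3 applied to $A_i$, each index is good with the same probability $1-o(1)$. By Markov's inequality, at least $J/2$ indices are good with probability tending to one.

For a good index, every score on the thinned graph is within $2L\varepsilon=\alpha/2$ of the corresponding score on $G$. Hence $\mathcal A_i$ is within $\alpha$ of the maximum on $G$. For two distinct good indices, (S8) and (S9) give $|\operatorname{cov}_R(A,B)|\le\eta$ for their large communities, and therefore for all their communities. The good indices form the required list, with $c=c_0/4$. ∎
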